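# A SHORT PROOF OF THE MAXIMUM PRINCIPLE FOR PERIODIC CONTROL SYSTEMS WITH A COMPACT SEMIGROUP

Claude

*Autonomous unpublished manuscript*

Abstract. We give a short proof of Colonius's global maximum principle for optimal periodic control of semilinear systems in a Hilbert space whose linear part generates a compact semigroup. If the cone of first variations is not dense, the Hahn–Banach theorem yields the multiplier. If it is dense, Schauder's theorem yields a periodic pair of smaller cost. Neither a variational principle nor a finite codimension argument is needed. Colonius's second order test for local properness of a nonresonant steady state is also proved directly.

## 1. INTRODUCTION

We consider the problem of minimizing

(1.1) $\quad J(y,u):=\frac1\tau\int_0^\tau g(y(t),u(t))\,dt$

over all *admissible pairs* $(y,u)$, that is, pairs with

(1.2) $\quad y'(t)=Ay(t)+f(y(t),u(t)),\quad t\in[0,\tau],$

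(1.3) $\quad y(0)=y(\tau),$

(1.4) $\quad u\in\mathcal U_{ad}:=\{u:[0,\tau]\to\Omega \text{ strongly measurable}\}.$

Here $Y$ is a real Hilbert space, identified with its dual, and $\Omega$ is any bounded subset of a Banach space $U$. The standing assumptions are:

(1.5) $A$ generates a strongly continuous semigroup $T(t)$ on $Y$, which is compact for $t>0$.

(1.6) The map $F:=(g,f):Y\times\Omega\to\mathbb R\times Y$ is continuous and has a Gâteaux derivative $\partial_yF(y,u)\in\mathcal L(Y,\mathbb R\times Y)$. Both $F$ and $\partial_yF$ are bounded on bounded sets.

All solutions are mild solutions, i.e. continuous functions satisfying the variation of constants formula. The adjoint equation is understood in the same way, backward in time, with the semigroup $T(t)^*$.

The maximum principle for this problem is due to Colonius [4, Theorem 2.3], whose hypotheses imply (1.5) and (1.6). His proof is given in outline and follows Fattorini [5]. It solves the initial value problem, shows that the linearized solution operator is compact, obtains approximate multipliers from Ekeland's principle, and passes to a nonzero limit. The general theories in [9, Chapter 4] and [10] also use Ekeland's principle, and keep the limit nonzero by a finite codimension condition. Finite codimension likewise enters the extremal principle of Ioffe and Tikhomirov [8].

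We return to the older scheme of separation and a fixed point theorem, cp. Halkin [7]. Closest in method is the work of Avakov and Magaril-Il'yaev [1], who derive the classical maximum principle from an inverse function lemma proved by Schauder's theorem. We also borrow the standard periodic Green operator, chattering controls (cp. Gamkrelidze [6]), and selection by a partition of unity (cp. Browder [3]).

The simplification comes from the observation that *density* of the cone of variations already contradicts optimality. The linearized equation has to be solved only approximately and only on a compact set, and the fixed point absorbs the error. So there is no need for an inverse function theorem, Fredholm theory, or a limit of multipliers. The initial value problem and its linearized solution operator do not occur.

Section 2 contains this proof. Section 3 uses the same Green operator to prove the second order test [4, Theorem 3.6].

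## 2. THE GLOBAL MAXIMUM PRINCIPLE

Recall from [2] that, for integrable $h$, a continuous function $y$ solves $y'=Ay+h$ if and only if, for every $\varphi\in\mathcal D(A^*)$, the function $\langle y,\varphi\rangle$ is absolutely continuous and

(2.1) $\quad \frac{d}{dt}\langle y,\varphi\rangle=\langle y,A^*\varphi\rangle+\langle h,\varphi\rangle\quad$ a.e.

Hence replacing $(A,f)$ by $(A-\omega I,\,f+\omega y)$ changes neither the admissible pairs nor conditions (2.3) and (2.4) below. Rescaling time replaces $A$, $f$ and the adjoint variable $p$ by $\tau A$, $\tau f$ and $p/\tau$. In the two lemmas and in all proofs we may therefore assume

$$\tau=1,\qquad \|T(t)\|\le ce^{-t}.$$

Functions on $[0,1]$ are extended periodically, and $\int$ without limits denotes the integral over one period. Let $X$ be the space of continuous periodic $Y$-valued functions with the maximum norm $\|\cdot\|$. Let $L^2:=L^2(0,1;Y)$, with norm $\|\cdot\|_2$. For controls put $d(u,v):=\operatorname{meas}\{t\in[0,\tau]:u(t)\ne v(t)\}$.

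**Lemma 2.1** For $h\in L^2$, the unique periodic solution of $y'=Ay+h$ is

$$(Gh)(t):=\int_{-\infty}^tT(t-s)h(s)\,ds .$$

The operator $G:L^2\to X$ is compact. If $G^*$ denotes the adjoint of $G$ in $L^2$, then $G^*h$ is the periodic solution of $-p'=A^*p+h$.

*Proof:* The operator $Sh:=(Gh)(0)$ is bounded from $L^2$ to $Y$, and $(Gh)(t)=S[h(t+\cdot)]$. Thus $G$ maps $L^2$ boundedly into $X$. The periodic solutions are those $y\in X$ for which

(2.2) $\quad y(t)=T(t-r)y(r)+\int_r^tT(t-s)h(s)\,ds,\qquad r\le t.$

The function $Gh$ satisfies (2.2), and letting $r\to-\infty$ gives uniqueness.

By (2.2), $Sh=T(\sigma)(Gh)(-\sigma)+O(\sqrt\sigma\,\|h\|_2)$ as $\sigma\downarrow0$. So $S$ is a norm limit of compact operators, hence compact. Let $h_n\to0$ weakly, and let $|Gh_n|$ attain its maximum at $t_n$. The translates of any test function form a compact subset of $L^2$, so $h_n(t_n+\cdot)\to0$ weakly as well. Therefore $\|Gh_n\|=|S[h_n(t_n+\cdot)]|\to0$, and $G$ is compact.

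Finally, Fubini's theorem gives $(G^*h)(t)=\int_t^\infty T(s-t)^*h(s)\,ds$, which is the first formula for $A^*$ in reversed time. □

Thus, for $y\in X$ and $u\in\mathcal U_{ad}$, admissibility means $y=Gf(y,u)$. Fix an admissible pair $(y^o,u^o)$. The effect of changing only the control is measured by

$$V(u):=\big(J(y^o,u)-J(y^o,u^o),\ \ Gf(y^o,u)-y^o\big)\in\mathbb R\times X .$$

**Lemma 2.2** Let $v_1,\dots,v_k\in\mathcal U_{ad}$. There are controls $u^{\alpha,n}\in\mathcal U_{ad}$, for $\alpha\in[0,1/k]^k$ and $n\ge1$, such that

$$u^{0,n}=u^o,\qquad d(u^{\alpha,n},u^{\beta,n})\le\sum_i|\alpha_i-\beta_i|,$$

and $V(u^{\alpha,n})\to\sum_i\alpha_iV(v_i)$ as $n\to\infty$, uniformly in $\alpha$.

*Proof:* Let $\chi_i$ be the indicator of the set of $t$ for which the fractional part of $nt$ lies in $[\frac{i-1}k,\frac{i-1}k+\alpha_i)$. Put $u^{\alpha,n}=v_i$ where $\chi_i=1$, and $u^{\alpha,n}=u^o$ elsewhere. The first two properties are immediate.

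We have $|\chi_i-\alpha_i|\le1$, and the integral of $\chi_i-\alpha_i$ over any interval has modulus at most $1/n$. Hence $\chi_i-\alpha_i\to0$ weak\* in $L^\infty$ along every sequence $\alpha=\alpha(n)$. It follows that

$$\sum_i(\chi_i-\alpha_i)\,[F(y^o,v_i)-F(y^o,u^o)]\to0\quad\text{weakly in }L^2(0,1;\mathbb R\times Y).$$

The compact operator $(\gamma,h)\mapsto(\int\gamma,\,Gh)$ sends this sum to $V(u^{\alpha,n})-\sum_i\alpha_iV(v_i)$, which therefore tends to zero in norm. □

**Theorem 2.3** Assume (1.5) and (1.6). Let the admissible pair $(y^o,u^o)$ minimize $J$ among all admissible pairs, or only among those for which $\|y-y^o\|+d(u,u^o)$ is sufficiently small. Then there are $\lambda\ge0$ and $p\in C([0,\tau];Y)$, not both zero, such that

(2.3) $\quad -p'=A^*p+\partial_yf(y^o,u^o)^*p+\lambda\,\partial_yg(y^o,u^o),\qquad p(0)=p(\tau),$

and the function $H(t,v):=\lambda g(y^o(t),v)+\langle p(t),f(y^o(t),v)\rangle$ satisfies

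(2.4) $\quad H(t,u^o(t))=\min_{v\in\Omega}H(t,v)\quad$ for almost all $t\in[0,\tau]$.

*Proof:* Write $b:=\partial_yg(y^o,u^o)$, $B:=\partial_yf(y^o,u^o)$ and $F'\eta:=(\langle b,\eta\rangle,B\eta)$. The functions $b$ and $B$ are bounded, and $F'\eta$ is measurable for $\eta\in X$, being a limit of difference quotients. Since (1.5) forces $Y$ to be separable, $b$ and $B^*q$ are measurable too, for $q\in L^2$. Put

$$L\eta:=\Big(\int\langle b,\eta\rangle,\ \ GB\eta-\eta\Big),\qquad\eta\in X .$$

Let $K\subset\mathbb R\times X$ be the convex cone of all finite sums

$$L\eta+\sum_i\alpha_iV(v_i)+(s,0),\qquad \eta\in X,\quad v_i\in\mathcal U_{ad},\quad \alpha_i,s\ge0 .$$

*Case 1: $K$ is not dense.* By the Hahn–Banach theorem, some nonzero $(\lambda,\mu)\in\mathbb R\times X^*$ is nonnegative on $K$. In particular $\lambda\ge0$. Define $p\in L^2$ by $\mu(Gh)=\int\langle p,h\rangle$ for all $h\in L^2$. Since $(\lambda,\mu)$ vanishes on the subspace $LX$,

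$$\mu(\eta)=\int\langle B^*p+\lambda b,\ \eta\rangle\qquad\text{for all }\eta\in X .$$

This shows that $(\lambda,p)\neq0$. Taking $\eta=Gh$ gives $p=G^*(B^*p+\lambda b)$. So $p$ is continuous and satisfies (2.3).

Nonnegativity of $(\lambda,\mu)$ on $V(u)$ says that

$$\int[H(t,u(t))-H(t,u^o(t))]\,dt\ge0\qquad\text{for all }u\in\mathcal U_{ad}.$$

Let $t\in(0,1)$ be a Lebesgue point of $H(\cdot,u^o(\cdot))$, and let $v\in\Omega$. Take $u=v$ on $[t,t+\sigma]$ and $u=u^o$ elsewhere, divide by $\sigma$, and let $\sigma\downarrow0$. Since $H(\cdot,v)$ is continuous, we get $H(t,v)\ge H(t,u^o(t))$. The exceptional set does not depend on $v$, so (2.4) holds.

*Case 2: $K$ is dense.* We show that this contradicts optimality. Let $M\ge1$ bound $F$ and $\partial_yF$ on $\{|y|\le\|y^o\|+1\}\times\Omega$. On this set $F$ is $M$-Lipschitz in $y$. Define

$$C:=\overline{\{Gh:\|h\|_2\le1\}}\subset X,\qquad O:=\Big\{(s,x)\in\mathbb R\times X:\ s<-1,\ \|x\|<\frac1{2M}\Big\}.$$

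The set $C$ is compact and convex, and $O$ is open and convex.

*(a) Approximate solution of the linearized equation.* By density, for each $z\in C$ there are $\eta\in X$ and finitely many $\alpha_i\ge0$, $v_i\in\mathcal U_{ad}$ with

(2.5) $\quad (0,z)+L\eta+\sum_i\alpha_iV(v_i)\in O .$

The term $(s,0)$ has been dropped, since $O-(s,0)\subset O$ for $s\ge0$. The same choice works in a neighbourhood of $z$. Cover $C$ by finitely many such neighbourhoods, and average the choices with a subordinate partition of unity. As $O$ is convex, this gives fixed controls $v_1,\dots,v_k$ and continuous maps $z\mapsto\eta_z\in X$ and $z\mapsto\alpha(z)\in\mathbb R_+^k$ that satisfy (2.5) on all of $C$.

The left side of (2.5) now ranges over a compact subset of the open set $O$. So for each small $\varepsilon>0$, Lemma 2.2 provides an $n$, independent of $z$, such that the controls $u_z:=u^{\varepsilon\alpha(z),n}$ satisfy

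$$(0,z)+L\eta_z+\varepsilon^{-1}V(u_z)\in O\qquad\text{for all }z\in C.$$

Put

(2.6) $\quad y_z:=G\big(f(y^o,u_z)+\varepsilon B\eta_z\big)+\varepsilon z .$

The two components of the last inclusion then read

(2.7) $\quad J(y^o,u_z)+\varepsilon\int\langle b,\eta_z\rangle<J(y^o,u^o)-\varepsilon,$

(2.8) $\quad \|y_z-y^o-\varepsilon\eta_z\|<\varepsilon/(2M).$

In particular, $\|y_z-y^o\|+d(u_z,u^o)=O(\varepsilon)$ uniformly in $z$. For small $\varepsilon$, both $y_z$ and $y^o+\varepsilon\eta_z$ therefore stay in the ball on which $M$ was chosen.

*(b) The remainder.* Define $r_z=(\gamma_z,h_z)\in L^2(0,1;\mathbb R\times Y)$ by

(2.9) $\quad F(y_z,u_z)=F(y^o,u_z)+\varepsilon F'\eta_z+\varepsilon r_z .$

We claim that, for small $\varepsilon$, $\|r_z\|_2\le1$ for all $z\in C$. Set

$$R_\varepsilon(\eta,u):=\varepsilon^{-1}[F(y^o+\varepsilon\eta,u)-F(y^o,u)]-F'\eta .$$

Pointwise in $t$, the Lipschitz bound and (2.8) give

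$$|r_z-R_\varepsilon(\eta_z,u_z)|\le\tfrac12,\qquad |R_\varepsilon(\eta_z,u_z)|\le2M\|\eta_z\| .$$

Splitting off the set where $u_z\ne u^o$, we obtain

$$\|r_z\|_2\le\tfrac12+\|R_\varepsilon(\eta_z,u^o)\|_2+2M\|\eta_z\|\,d(u_z,u^o)^{1/2}.$$

The last term is $O(\sqrt\varepsilon)$ uniformly in $z$. The middle term tends to zero for each $z$ by dominated convergence. It does so uniformly, because it is $2M$-Lipschitz in $\eta_z$ and the set $\{\eta_z:z\in C\}$ is compact and independent of $\varepsilon$. This proves the claim.

*(c) The fixed point.* Fix such an $\varepsilon$. For $y,\tilde y\in X$ of norm at most $\|y^o\|+1$,

$$\|F(y,u)-F(\tilde y,\tilde u)\|_2\le M\|y-\tilde y\|+2M\,d(u,\tilde u)^{1/2}.$$

Since $\eta_z$ and $u_z$ depend continuously on $z$, so do $y_z$ and $r_z$. By (b), $z\mapsto Gh_z$ is a continuous map of the nonempty compact convex set $C$ into itself. By Schauder's theorem it has a fixed point $z=Gh_z$. For this $z$, (2.6) and (2.9) give

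$$y_z=G\big(f(y^o,u_z)+\varepsilon B\eta_z+\varepsilon h_z\big)=Gf(y_z,u_z),$$

so $(y_z,u_z)$ is admissible. By (2.9), (2.7) and $\int\gamma_z\le\|r_z\|_2\le1$,

$$J(y_z,u_z)=J(y^o,u_z)+\varepsilon\int\langle b,\eta_z\rangle+\varepsilon\int\gamma_z<J(y^o,u^o).$$

As $\varepsilon$ may be arbitrarily small, this contradicts optimality. □

**Remark:** Theorem 2.3 contains [4, Theorem 2.3], with the sign correction explained in the next remark. It does not require the dissipativity and growth conditions [4, (2.1), (2.2)], nor any continuity of $\partial_yF$.

**Remark:** The adjoint equation [4, (2.5)] is printed without the minus sign in front of the derivative. This is a misprint, as the following example shows. Take $Y=\mathbb R$, $A=0$, $f=u$, $g=yu$, $\Omega=[-2,2]$ and $\tau=2\pi$. Every admissible pair has cost zero, so $(\sin t,\cos t)$ is optimal. The printed sign would give $p=\lambda\sin t+p(0)$. Condition (2.4) would then force $2\lambda\sin t+p(0)\equiv0$, and hence $(\lambda,p)=0$.

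## 3. A SECOND ORDER TEST FOR LOCAL PROPERNESS

Now let $(y^o,u^o)\in\mathcal D(A)\times\Omega$ be a steady state, so that $Ay^o+f(y^o,u^o)=0$. Following [4], an optimal steady state is called *locally proper* if there are admissible pairs, arbitrarily close to it in the supremum norm, with $J(y,u)<g(y^o,u^o)$.

The next result contains [4, Theorem 3.6]. Its proof is the classical expansion of the Lagrangian along a feasible curve. All derivatives are taken at $(y^o,u^o)$.

**Theorem 3.1** In addition to (1.5) and (1.6), let $\Omega$ be convex, and let $f,g$ be twice continuously Fréchet differentiable on a neighbourhood of $(y^o,u^o)$ in $Y\times U$. Assume:

(3.1) The equation $\eta'=(A+\partial_yf)\eta$ has no nonzero $\tau$-periodic solution.

(3.2) For some $p\in\mathcal D(A^*)$, the function $\mathcal H:=g+\langle p,f\rangle$ satisfies $A^*p+\partial_y\mathcal H=0$ and $\partial_u\mathcal H=0$.

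(3.3) There are $v$ with $u^o+v\in\mathcal U_{ad}$ and a $\tau$-periodic solution $\eta$ of $\eta'=(A+\partial_yf)\eta+\partial_uf\,v$ such that

$$Q:=\int_0^\tau\mathcal H''\big((\eta,v),(\eta,v)\big)\,dt<0 .$$

Then there are admissible pairs that converge uniformly to $(y^o,u^o)$ and have cost below $g(y^o,u^o)$. In particular, an optimal steady state with these properties is locally proper.

*Proof:* Put $u_\varepsilon:=u^o+\varepsilon v$. By convexity, $u_\varepsilon\in\mathcal U_{ad}$ for $0\le\varepsilon\le1$. Since $v$ is bounded and $f'$ is Lipschitz near $(y^o,u^o)$, the map

$$(y,\varepsilon)\mapsto y-Gf(y,u_\varepsilon)$$

is continuously differentiable near $(y^o,0)$ in $X\times\mathbb R$. Its partial derivative $I-G\,\partial_yf$ is injective by (3.1), hence invertible by Lemma 2.1 and the Fredholm alternative. The implicit function theorem gives admissible pairs $(y_\varepsilon,u_\varepsilon)$, for small $\varepsilon>0$, with $y_\varepsilon=y^o+\varepsilon\eta+o(\varepsilon)$ in $X$.

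Let $\Lambda(y,u):=\mathcal H(y,u)+\langle A^*p,y\rangle$. Integrating (2.1) with $\varphi=p$ over one period shows that $J(y,u)=\int\Lambda(y,u)$ for every admissible pair. We have $\Lambda'=0$ by (3.2), and $\Lambda''=\mathcal H''$. Taylor's formula therefore yields

$$J(y_\varepsilon,u_\varepsilon)=g(y^o,u^o)+\tfrac12\varepsilon^2Q+o(\varepsilon^2)<g(y^o,u^o)$$

for all small $\varepsilon>0$. □
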